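\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[title]{appendix}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\til}{\mathord{\sim}}
\newcommand{\ex}[1]{\Theta^{\oplus}_{#1}}
\newcommand{\Alg}{\mathfrak{A}}
\newcommand{\Blg}{\mathfrak{B}}
\newcommand{\R}{\mathbb{R}}

\title{AGM-like Postulates for Levi's Expected-Utility Expansion Operation:\\ Representation on Complete Atomless Algebras and Limits on Finite Ones}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In 1967, Isaac Levi proposed that beliefs be expanded by maximizing an expected epistemic utility, built from a credal probability $P$, an informational probability $M$ and a degree of boldness $q$. The abductive expansions of Pagnucco and of Eliano adopt this balance between information and error as a rationality criterion, but their postulates describe a \textit{partial meet} construction. This paper gives postulates for Levi's rule itself, applied once, with strictly positive and equivalent $P$ and $M$. On a complete atomless algebra of propositions, eight qualitative postulates hold if, and only if, the operation follows the rule for countably additive $P$ and $M$ whose density ranges over all of $(0,\infty)$. Such $P$, $M$ and $q$ are unique. For an arbitrary non-trivial belief set of classical logic or of the paraconsistent logic \textbf{RCbr}, an operation follows the rule if, and only if, it can be enlarged to one that satisfies the postulates. On finite algebras, no universal postulates of bounded arity characterize the rule, and deciding whether a list of expansions conforms to it is $\exists\R$-complete. Finally, when $M$ is non-atomic and $q<1$, either supplementary postulate of abductive expansion reduces the rule to plain deduction on new inputs.
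\end{abstract}

\section{Introduction}

Peirce compared forms of reasoning by two merits, their security and their fruitfulness, and held that abduction gives up the first for the sake of the second (CP 8.388). An agent who adopts a hypothesis learns more than the surprising fact tells her, and may be wrong. Isaac Levi turned this exchange into a decision problem \cite{Levi67,Levi67b,Levi80}. His agent is described by three things:

\begin{description}
\item (i) a \textit{credal probability} $P$, which measures the risk of error;
\item (ii) an \textit{informational probability} $M$, a hypothesis being more informative the lower its $M$-value;
\item (iii) a \textit{degree of boldness} $q$, the rate at which she accepts risk in return for information.
\end{description}

Given evidence $A$, she adopts the weakest hypothesis $H$ that maximizes $P(H\mid A)-q\,M(H\mid A)$.

This idea entered the \textbf{AGM} tradition \cite{AGM} through Pagnucco's abductive expansion \cite{Pagnucco}. In Eliano's recent paraconsistent version \cite{Eliano}, it appears as the rationality criterion of \textit{informational balance}, and the task of striking the balance is assigned to the \textit{partial meet} construction. That construction, however, contains no risk, no information and no boldness. Two questions therefore remain. Which postulates describe an agent who does balance information against error? And can her $P$, $M$ and $q$ be recovered from the way she expands her beliefs?

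We answer both. The main result, Theorem \ref{representation}, is a representation theorem for Levi's rule on complete atomless algebras of propositions, with countably additive measures whose density has full range. Its only primitive is the expansion operation, and its postulates mention no numbers. By Theorem \ref{uniqueness}, the operation then determines all three parameters. Theorem \ref{enlargement} carries the characterization to every algebra, countable and finite ones included, by allowing the algebra to be enlarged.

The remaining results show how far the balance is from a ranking of hypotheses. If $M$ is non-atomic and $q<1$, an agent who ever goes beyond a new piece of evidence violates \textit{both} supplementary postulates of \cite{Pagnucco,Eliano} (Theorem \ref{conflict}). On finite algebras, no list of postulates of the usual bounded form can replace them (Theorem \ref{arity}), and testing conformity to the rule is as hard as solving polynomial inequalities over the reals (Theorem \ref{reals}).

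To the best of our knowledge, no representation theorem for Levi's expansion rule has been given before. Levi himself observed that it can violate familiar principles of non-monotonic inference \cite{Levi96}, and his \textit{contraction} operation was axiomatized by Hansson and Olsson \cite{HO}.\footnote{Maher \cite{Maher} derives probabilities and cognitive utilities from preferences between acts, including acts of acceptance. Here no preferences are given, only the beliefs that result from each input. Lin and Kelly \cite{LK} prove a conflict between \textbf{AGM} revision and acceptance rules that track conditioning, close in spirit to Theorem \ref{conflict}. Mierzewski \cite{Mierzewski} proves a representation theorem for a different probabilistic rule, based on stability. Choice by thresholds that depend on the menu is studied in general in \cite{ABM}.} The closest mathematical precedent is Bolker's theorem on quotients of measures \cite{Bolker66,Bolker67}, which we use, and from which three of our postulates are taken. That theorem starts from an ordering of propositions and has no counterpart of boldness. Our work consists in extracting an ordering from the expansions, and in proving that the agent's threshold of rejection is a fixed fraction of a quotient of two probabilities.

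Sections \ref{prelim} to \ref{finite} contain the definitions and statements. Appendix \ref{tools} states the published results that we use, and Appendix \ref{proofs} contains the proofs.

\section{Preliminaries}
\label{prelim}

Let $\mathbb{L}$ be classical propositional logic \textbf{CPL} or the paraconsistent logic \textbf{RCbr} \cite{CFT}, over any set of variables. We write $\til$ for classical negation, which is definable in \textbf{RCbr}. Fix a non-trivial belief set $\Theta=Cn(\Theta)$, and put $\Theta+\varphi=Cn(\Theta\cup\{\varphi\})$.

\begin{definition}[Propositions]
The \emph{proposition} $|\varphi|$ is the class of sentences $\psi$ with $\varphi\leftrightarrow\psi\in\Theta$. Under $\land$, $\lor$ and $\til$, the propositions form a Boolean algebra $\Alg$, with order $\leq$ and bounds $0$ and $1$. We write $A\setminus B$ for $A\land\til B$, and call $A$ and $B$ \emph{disjoint} if $A\land B=0$.
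\end{definition}

Only this Boolean structure will be used, so the two logics can be treated together. In \textbf{RCbr}, a contradiction $\varphi\land\neg\varphi$ need not be $0$. It then has a risk and an informational value like any other hypothesis.

An algebra is \textit{complete} if every subset has a join, and \textit{atomless} if every non-zero element has a smaller non-zero part.\footnote{Every non-degenerate Boolean algebra is the algebra of some belief set, given enough variables. A complete atomless algebra is uncountable. Countable languages are covered by Theorems \ref{enlargement} and \ref{conflict}.}

An \textit{expansion operation} assigns a belief set $\ex{\varphi}$ to each $\varphi$ with $|\varphi|\neq0$. The input is \textit{appropriate}, in the terminology of \cite{Eliano}, if also $|\varphi|\neq1$. We admit the input $1$, since Levi's rule applies to it. The two supplementary postulates of \cite{Pagnucco,Eliano}, imposed on appropriate inputs, are:

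\begin{description}
\item[$(\Theta^\oplus6)$] $\ex{\varphi}\subseteq Cn(\ex{\varphi\lor\psi}\cup\{\varphi\})$;
\item[$(\Theta^\oplus7)$] if $\til\varphi\notin\ex{\varphi\lor\psi}$, then $\ex{\varphi\lor\psi}\subseteq\ex{\varphi}$.
\end{description}

\section{Levi's expansion - postulates}
\label{postulates}

In this section the algebra is complete and atomless. Following Pagnucco, we consider operations that respond to each input by adopting one hypothesis. Such an operation is given by a function $c$ on non-zero propositions, through
\begin{equation}\label{trace}
\ex{\varphi}=\{\psi : c(|\varphi|)\leq|\psi|\}.
\end{equation}

We first need to read off from $c$ how severe a standard a piece of evidence sets. To test an alternative $X$ against $A$, offer the agent $A\lor X$ and see whether she discards $X$.

\begin{definition}[Rejection region]\label{region}
For $A\neq0$, let
\[
D(A)=\bigvee\{X : X\land c(A\lor X)=0\}.
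\]
We write $A\preceq B$, and say that $B$ is at least as \emph{demanding} as $A$, if $D(A)\leq D(B)$. The strict and symmetric parts of $\preceq$ are $\prec$ and $\approx$.
\end{definition}

\begin{definition}[Marginal proposition]\label{marginal}
A non-zero $B$ is \emph{marginal} for $A$, written $B\lessdot A$, if $X\prec B$ for every non-zero $X\leq D(A)$, and $B\preceq Y$ for every non-zero $Y\leq\til D(A)$.
\end{definition}

Thus a marginal proposition marks the border between what $A$ rejects and what it tolerates. Both notions are defined from the operation alone.

\begin{definition}[Postulates of balance]
With all letters ranging over non-zero propositions, the \emph{postulates of balance} are the following.
\end{definition}

\begin{description}
\item[(B1)] (\textit{success and non-triviality}) $0\neq c(A)\leq A$.

\item[(B2)] (\textit{cautious monotony}) If $c(A)\leq B\leq A$, then $c(B)\leq c(A)$.

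\item[(B3)] (\textit{averaging}) Let $A,B$ be disjoint. If $A\prec B$, then $A\prec A\lor B\prec B$. If $A\approx B$, then $A\approx A\lor B$.

\item[(B4)] (\textit{impartiality}) Let $A\approx B$. If $A\lor C\approx B\lor C$ for some $C\not\approx A$ disjoint from both, then the same holds for every $C$ disjoint from both.

\item[(B5)] (\textit{weak disjunction}) For every $B$ there is an $A$ such that $B\preceq E$ and $B\preceq F$ always imply $A\preceq E\lor F$.

\item[(B6)] (\textit{proportionality}) Let $A\prec B\prec C$ be pairwise disjoint, and let $A'\lessdot A$, $B'\lessdot B$, $C'\lessdot C$, with $A',B',C'$ pairwise disjoint. If $A'\lor B'\lessdot A\lor B$ and $B'\lor C'\lessdot B\lor C$, then $A'\lor C'\lessdot A\lor C$.

\item[(B7)] (\textit{margin}) Every $A$ has a marginal proposition, unique up to $\approx$. Every $B$ is marginal for some $A$. For every $A$ there are $B,C$ with $B\prec A\prec C$.

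\item[(B8)] (\textit{continuity}) Let $A$ be the join of an upward directed family, or the meet of a downward directed family. If $B\prec A\prec C$, then $B\prec X\prec C$ for all members $X$ of the family from some point on.
\end{description}

Postulate (B1), together with (\ref{trace}), gives the basic postulates of \cite{Eliano}.\footnote{The success postulate there asks that $\ex{\varphi}$ contain a member of a set $H(\Theta,\varphi)$ of hypotheses. If $\alpha$ is in that set, so is $\alpha\lor\varphi$. Hence $\varphi\in\ex{\varphi}$ suffices whenever the set is non-empty.} Postulate (B2) is the weakening of $(\Theta^\oplus7)$ known from \cite{KLM}. Postulate (B5) is a remnant of $(\Theta^\oplus6)$, which would make a disjunction reject whatever both disjuncts reject. Here the disjunction of two overlapping propositions may be less demanding than either, but not without limit.

Postulates (B3), (B4) and (B8) are Bolker's conditions, applied to the ordering revealed by the expansions. Postulate (B6) makes boldness uniform. Its first premise about joins says that $A'$ and $B'$ are mixed in the same proportion as $A$ and $B$, and the postulate says that such agreements of proportion compose. Finally, (B7) says that rejection goes by a cut in the ordering itself. It is also a richness condition, since it asks for every level to occur as a cut.

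\section{Levi's expansion - construction}
\label{construction}

Now let the algebra $\Alg$ be arbitrary.

\begin{definition}[Levi triple]
A \emph{Levi triple} $(P,M,q)$ consists of a number $q\in(0,1]$ and two finitely additive probabilities on $\Alg$ that are positive on non-zero propositions and \emph{equivalent}: $P(A_n)\to0$ if, and only if, $M(A_n)\to0$.
\end{definition}

The two measures extend to the completion $\widehat{\Alg}$ of $\Alg$ under the distance $M(A\triangle B)$, where $P$ has a positive density $r$ with respect to $M$ (Appendix \ref{tools}). If $\Alg$ is complete and the measures are countably additive, then $\widehat{\Alg}=\Alg$. This includes the finite case, where $r(w)=P(w)/M(w)$ for each atom $w$. We write $[r<x]$ for the proposition on which $r<x$, and similarly for other inequalities. For $A\neq0$, let
\[
u(A)=P(A)/M(A),
\]
the mean of $r$ on $A$.

Give a hypothesis $H\leq A$ the utility $q(1-M(H\mid A))$ if it is false, and one unit more if it is true. Up to the constant $q$, its expected utility is
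\[
V_A(H)=P(H\mid A)-q\,M(H\mid A)=\frac{1}{P(A)}\int_H\bigl(r-q\,u(A)\bigr)\,dM .
\]
The integral shows which is the largest, that is, logically weakest, maximizer.

\begin{definition}[Levi operation]\label{levi}
The \emph{Levi operation} of $(P,M,q)$ is given by (\ref{trace}), where
\[
c(A)=A\land[\,r\geq q\,u(A)\,]
\]
is the largest maximizer of $V_A$ in $\widehat{\Alg}$. The triple is \emph{full} if $[x<r<y]\neq0$ whenever $0<x<y$.
\end{definition}

Since $r$ cannot lie below its mean throughout $A$, we have $c(A)\neq0$. The next lemma connects the construction with Definition \ref{region}.

\begin{lemma}\label{regionlemma}
For a countably additive Levi triple on a complete atomless algebra, $D(A)=[\,r<q\,u(A)\,]$.
\end{lemma}

We can now state the main results.

\begin{theorem}[Representation]\label{representation}
A function $c$ on the non-zero elements of a complete atomless Boolean algebra satisfies (B1)--(B8) if, and only if, it is the Levi operation of a full, countably additive Levi triple.
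\end{theorem}

\begin{theorem}[Uniqueness]\label{uniqueness}
The full, countably additive triple of Theorem \ref{representation} is unique. If its boldness is less than $1$, it is the only countably additive Levi triple, full or not, that yields $c$.
\end{theorem}

Completeness, atomlessness and fullness can be removed by asking whether the agent's policy can be continued to further propositions.

\begin{definition}[Enlargement]
An \emph{enlargement} of an expansion operation consists of a complete atomless algebra $\Blg$, a function $c^*:\Blg\setminus\{0\}\to\Blg$, and an injection $j:\Alg\to\Blg$ preserving finite joins and differences, such that for $|\varphi|\neq0$:
\begin{description}
\item (i) $\psi\in\ex{\varphi}$ if, and only if, $c^*(j|\varphi|)\leq j|\psi|$;
\item (ii) $c^*(j|\varphi|)$ belongs to the closure of $j(\Alg)$ under differences and arbitrary joins.
\end{description}
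\end{definition}

We do not require $j(1)=1$, so new possibilities may be opened. Condition (ii) says that the hypothesis adopted for an old input draws only on old distinctions. For finite $\Alg$, it says that this hypothesis is an old proposition.

\begin{theorem}\label{enlargement}
For every non-trivial belief set of \textbf{CPL} or \textbf{RCbr}, an expansion operation is a Levi operation if, and only if, it has an enlargement that satisfies (B1)--(B8).
\end{theorem}

\subsection{Distinctions between Levi's and transitively relational expansions}

With finitely many possibilities, selecting the best ones in a ranking is a special case of the informational balance.

\begin{remark}\label{ranking}
On a finite algebra, the operation that selects the best atoms of each input under a total preorder is a Levi operation, for any prescribed $q\in(0,1]$.
\end{remark}

This ceases to hold when hypotheses can be refined indefinitely. Call $M$ \textit{non-atomic} if, for every $\varepsilon>0$, the proposition $1$ has a finite partition into propositions of measure less than $\varepsilon$. An example is the measure that makes countably many variables independent and evenly weighted.

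\begin{theorem}\label{conflict}
Let $\Alg$ be arbitrary, and consider a Levi operation with $M$ non-atomic and $q<1$. If it satisfies $(\Theta^\oplus6)$, or if it satisfies $(\Theta^\oplus7)$, then $\ex{\varphi}=\Theta+\varphi$ for every appropriate $\varphi$.
\end{theorem}

\section{Levi's expansion - finite algebras}
\label{finite}

One might hope to dispense with enlargements when the algebra is finite. Say that a postulate has \textit{arity $k$} if it is a requirement on all $k$-tuples of inputs, and its truth for a tuple depends only on the algebra, those inputs and their expansions. Both supplementary postulates can be put in this form with $k=2$.

\begin{theorem}\label{arity}
For every $k$ there is an operation on a finite algebra that is not a Levi operation, but agrees on any $k$ inputs with some Levi operation. Hence no set of postulates of bounded arity characterizes the Levi operations on finite algebras.\footnote{The phenomenon is analogous to the one found for comparative probability in \cite{KPS}. The proof adapts the magic-square voting games of Taylor and Zwicker \cite{TZ}.}
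\end{theorem}

For comparative probability, representability can at least be tested by linear programming. Levi's rule is harder in this respect, unless $\mathrm{P}=\exists\R$. Here $\exists\R$ is the class of problems reducible in polynomial time to the solvability of systems of polynomial equations and inequalities over the reals. It contains NP.

\begin{theorem}\label{reals}
The following problem is $\exists\R$-complete: given a finite set $W$ and a list of pairs $(A,H)$ with $\emptyset\neq H\subseteq A\subseteq W$, decide whether some Levi operation on $\wp(W)$ has $c(A)=H$ for every listed pair. This remains true if every listed $A$ has two elements, and whether $q$ is free or is a fixed rational in $(0,1)$.
\end{theorem}

For total preorders, the same problem only requires searching a directed graph for a cycle through a strict comparison.

\section{Conclusion and Future Work}

The criterion of informational balance has postulates of its own. On a complete atomless algebra, an agent who obeys them behaves as a maximizer of Levi's expected epistemic utility, and her all-or-nothing beliefs reveal her credences, her informational values and her boldness. On other algebras, the same postulates characterize the rule through enlargements, with no claim of uniqueness. The transitively relational construction is a special case of the balance on finite algebras. For non-atomic $M$ and $q<1$, the two share only plain expansion.

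We have treated one application of the rule, with one pair of measures. Levi also considers repeating the rule until nothing more is rejected, and agents with sets of measures \cite{Levi80,Levi96}. Neither variant is characterized here. A further task, specific to \textbf{RCbr}, is to find postulates that relate $P$ and $M$ to the consistency operator $\circ$.

\begin{appendices}

\section{Supplementary Materials}
\label{tools}

\subsection{Measure algebras}

We use the following standard facts \cite{Fremlin}. A complete Boolean algebra with a strictly positive, countably additive probability $\mu$ is the algebra of measurable sets modulo null sets of a probability space. It is complete under the distance $\mu(A\triangle B)$, and directed families converge to their joins and meets. Every finite, countably additive signed measure on it has a density with respect to $\mu$, and is continuous for this distance. In particular, any two strictly positive, countably additive probabilities on it are equivalent. The metric completion of an algebra with a strictly positive, finitely additive probability is an algebra of this kind. An equivalent probability extends to a strictly positive, countably additive one on the completion.

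Two consequences will be used without comment. If $A,B$ are disjoint and non-zero, then $u(A\lor B)$ is the mean of $u(A)$ and $u(B)$ with weights $M(A)$ and $M(B)$. Also, $E\leq[r<x]$ if, and only if, $u(X)<x$ for every non-zero $X\leq E$ in $\widehat{\Alg}$, and likewise with $\geq$ in place of $<$.

\begin{theorem}[Lyapunov \cite{Lyapunov}]\label{lyapunov}
Given finitely many finite, countably additive signed measures on an atomless measure algebra, an element $E$ and $\lambda\in[0,1]$, there is a part of $E$ on which each measure takes $\lambda$ times its value on $E$.
\end{theorem}

\subsection{Quotients of measures and arrangements of lines}

We need Bolker's theorem only for orderings without extreme elements.

\begin{theorem}[Bolker \cite{Bolker66,Bolker67}; see {\cite[Ch.~9]{Jeffrey}}]\label{bolker}
Let $\preceq$ be a total preorder on the non-zero elements of a complete atomless Boolean algebra, with no greatest and no least element, that satisfies the conditions in (B3), (B4) and (B8). There are a strictly positive, countably additive probability $\mu$ and a finite, countably additive signed measure $\nu$ such that $A\preceq B$ if, and only if, $\nu(A)/\mu(A)\leq\nu(B)/\mu(B)$.
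\end{theorem}

\begin{theorem}[Mn\"ev \cite{Mnev}, Shor \cite{Shor}]\label{mnev}
It is $\exists\R$-hard to decide, for a listed set $S\subseteq\{+,-\}^n$ containing both constant vectors, whether there are affine functions $f_1,\dots,f_n$ on $\R^2$ such that each member of $S$ is the sign vector of $(f_1,\dots,f_n)$ at some point.
\end{theorem}

This is stretchability of simple pseudoline arrangements, with the arrangement described by the sign vectors of its cells. See \cite{KM} for this formulation.

\section{Sections \ref{construction} and \ref{finite} proofs}
\label{proofs}

\noindent\textbf{Lemma \ref{regionlemma}}: \textit{For a countably additive triple on a complete atomless algebra, $D(A)=[\,r<q\,u(A)\,]$.}

\begin{proof}
Suppose $X\land c(A\lor X)=0$. Then $r<q\,u(A\lor X)\leq u(A\lor X)$ on $X$. Passing from $A\lor X$ to $A$ therefore removes only points where $r$ is below its mean, so $u(A)\geq u(A\lor X)$. Hence $X\leq[r<q\,u(A)]$.

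Conversely, let $x<q\,u(A)$. Every $X\leq[r<x]$ of sufficiently small measure has $q\,u(A\lor X)>x$, and thus $X\land c(A\lor X)=0$. Since the algebra is atomless, $[r<x]$ is a join of such elements, so $[r<x]\leq D(A)$. Now let $x$ increase to $q\,u(A)$.
\end{proof}

Three auxiliary lemmas precede the representation theorem.

\begin{lemma}\label{realize}
On a complete atomless algebra, let $\mu$ be a strictly positive, countably additive probability, $\nu$ a finite, countably additive signed measure, and $v=\nu/\mu$. Given values $x_1,\dots,x_n$ of $v$ and positive numbers $a_1,\dots,a_n$, there are pairwise disjoint non-zero $A_i$ with $v(A_i)=x_i$ and with the $\mu(A_i)$ proportional to the $a_i$. In particular, the range of $v$ is an interval.
\end{lemma}

\begin{proof}
Choose $B_i$ with $v(B_i)=x_i$. By Theorem \ref{lyapunov}, partition $1$ into $E_1,\dots,E_n$, each carrying the fraction $1/n$ of all the measures $\mu(B_i\land\cdot)$ and $\nu(B_i\land\cdot)$. The elements $B_i\land E_i$ are pairwise disjoint and have the values $x_i$. The same theorem shrinks each of them by any desired factor without changing its value. For the last claim, take $n=2$ and consider $A_1\lor A_2$.
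\end{proof}

\begin{lemma}\label{cut}
Suppose that $P,M$ are strictly positive, countably additive probabilities on a complete atomless algebra, and that $u=P/M$ represents $\preceq$. Then $B\lessdot A$ if, and only if, $D(A)=[r<u(B)]$.
\end{lemma}

\begin{proof}
The two clauses of Definition \ref{marginal} say that $D(A)\leq[r<u(B)]$ and that $\til D(A)\leq[r\geq u(B)]$.
\end{proof}

\begin{lemma}\label{mobius}
Let $g:(0,\infty)\to(0,\infty)$ be strictly increasing. Suppose that for all positive $x_1<x_2<x_3$ and $a_1,a_2,a_3$ there are positive $b_1,b_2,b_3$ with
\begin{equation}\label{means}
g\Bigl(\frac{a_ix_i+a_jx_j}{a_i+a_j}\Bigr)=\frac{b_i\,g(x_i)+b_j\,g(x_j)}{b_i+b_j}\qquad(1\leq i<j\leq3).
\end{equation}
Then $g$ is fractional linear. If moreover $\inf g=0$ and $\sup g=\infty$, then $g(t)=\lambda t$ for some $\lambda>0$.
\end{lemma}

\begin{proof}
For $x<y$, define $F_{xy}:(0,\infty)\to(0,\infty)$ by
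\[
F_{xy}\Bigl(\frac{t-x}{y-t}\Bigr)=\frac{g(t)-g(x)}{g(y)-g(t)}\qquad(x<t<y).
\]
This function is strictly increasing, and (\ref{means}) says that $F_{x_ix_j}(a_j/a_i)=b_j/b_i$. Fix $x<y<z$. The hypothesis gives
\[
F_{xz}(ss')=F_{xy}(s)\,F_{yz}(s')\qquad(s,s'>0).
\]
Divide each of the three functions by its value at $1$. Setting $s=1$, and then $s'=1$, shows that the three quotients coincide. The common function is multiplicative and strictly increasing, so it is $s^\gamma$ for some $\gamma>0$. Thus there are positive constants $K,K'$ with
\begin{align}
\frac{g(t)-g(x)}{g(z)-g(t)}&=K\Bigl(\frac{t-x}{z-t}\Bigr)^{\gamma}&&(x<t<z),\label{long}\\
\frac{g(t)-g(x)}{g(y)-g(t)}&=K'\Bigl(\frac{t-x}{y-t}\Bigr)^{\gamma}&&(x<t<y).\label{short}
\end{align}
By (\ref{long}), $g$ has a finite positive derivative at $y$. By (\ref{short}), the quotient $(g(y)-g(t))/(y-t)^\gamma$ has a finite positive limit as $t$ increases to $y$. Hence $\gamma=1$, and (\ref{long}) makes $g$ fractional linear on $(x,z)$.

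Fractional linear maps that agree on an interval are equal, so one such map serves on all of $(0,\infty)$. Under the last hypothesis it fixes $0$ and $\infty$, and is therefore linear.
\end{proof}

\noindent\textbf{Theorem \ref{representation}}: \textit{On a complete atomless algebra, (B1)--(B8) characterize the Levi operations of full, countably additive triples.}

\begin{proof}\mbox{}\\
\noindent(Construction $\Rightarrow$ postulates): By fullness, $x\mapsto[r<x]$ is strictly increasing on $(0,\infty)$. Fullness and Lemma \ref{realize} also show that the range of $u$ is $(0,\infty)$. Lemmas \ref{regionlemma} and \ref{cut} now give
\[
A\preceq B\iff u(A)\leq u(B),\qquad B\lessdot A\iff u(B)=q\,u(A).
\]
Postulates (B3) and (B7) follow at once, and (B8) follows from the continuity of $P$ and $M$ along directed families. Postulate (B1) was noted after Definition \ref{levi}.

(B2) If $c(A)\leq B\leq A$, then $r<u(A)$ on $A\setminus B$. So $u(B)\geq u(A)$, and $c(B)\leq c(A)$.

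(B4) If $u(A)=u(B)\neq u(C)$ and $u(A\lor C)=u(B\lor C)$, the weights in the two means agree, so $M(A)=M(B)$. Then also $P(A)=P(B)$, which gives the conclusion.

(B5) Suppose $u(E),u(F)\geq u(B)$, with $M(E)\geq M(F)$, say. Then
\[
u(E\lor F)\geq\frac{P(E)}{2M(E)}\geq\frac{u(B)}{2}.
\]
Any $A$ with $u(A)=u(B)/2$ will do.

(B6) Under the assumptions on the six propositions, $A'\lor B'\lessdot A\lor B$ holds exactly when $M(A')/M(A)=M(B')/M(B)$. The same is true of the other two pairs, and equality is transitive.

\medskip
\noindent(Postulates $\Rightarrow$ construction): We proceed in five steps.

\textit{(1) $c(A)=A\setminus D(A)$, and $\preceq$ is total.} The element $X=A\setminus c(A)$ satisfies $X\land c(A\lor X)=0$, so it lies below $D(A)$. Conversely, suppose $X\land c(A\lor X)=0$. By (B1), $c(A\lor X)\leq A\leq A\lor X$. By (B2), $c(A)\leq c(A\lor X)$, so $X\land c(A)=0$. Taking the join over all such $X$ gives $D(A)\land c(A)=0$. This proves the first claim.

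Suppose that $X=D(A)\setminus D(A')$ and $Y=D(A')\setminus D(A)$ were both non-zero. By (B7), take $B\lessdot A$ and $B'\lessdot A'$. Then $X\prec B\preceq Y\prec B'\preceq X$, which is impossible. So the preorder $\preceq$ is total.

\textit{(2) $\preceq$ is represented by a quotient of probabilities with range $(0,\infty)$.} By (B7) there are no extreme elements, so Theorem \ref{bolker} provides a representing quotient $v=\nu/\mu$. By Lemma \ref{realize}, its range is an interval $(a,b)$, which is open because there are no extreme elements.

We claim that this interval is not $\R$. Otherwise, take $B$ with $v(B)=0$, and let $A$ be given by (B5). For any $n$, Lemma \ref{realize} gives pairwise disjoint $X,X',Y$ of equal $\mu$-measure with the values $-n,-n,n$. Both $X\lor Y$ and $X'\lor Y$ have value $0$, while their join has value $-n/3$. For large $n$ this is less than $v(A)$, contradicting (B5).

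Let $P_0=\nu-a\mu$ if $a$ is finite, and $P_0=\mu$ otherwise. Let $M_0=b\mu-\nu$ if $b$ is finite, and $M_0=\mu$ otherwise. Both measures are strictly positive and countably additive. Their quotient is one of
\[
\frac{v-a}{b-v},\qquad v-a,\qquad\frac{1}{b-v},
\]
and in each case it is an increasing function of $v$ with range $(0,\infty)$. Normalize $P_0,M_0$ to probabilities $P,M$, and define $u$ and $r$ from them.

\textit{(3) Rejection goes by a threshold.} The element $D(A)$ depends only on $u(A)$ and increases strictly with it. By (B7) and Lemma \ref{cut}, for each $t>0$ there is exactly one $g(t)>0$ such that
\[
D(A)=[\,r<g(t)\,]\quad\text{whenever }u(A)=t,
\]
and $g$ maps onto $(0,\infty)$. Since $D(A)$ increases strictly with $t$, so does $g$. As $g$ is onto, $x\mapsto[r<x]$ is also strictly increasing on $(0,\infty)$, which is the condition of fullness. Moreover, $B\lessdot A$ if, and only if, $u(B)=g(u(A))$.

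\textit{(4) The threshold is linear.} Let positive $x_1<x_2<x_3$ and $a_1,a_2,a_3$ be given. Since $g$ is strictly increasing, we can choose $b_2/b_1$ and $b_3/b_2$ so that (\ref{means}) holds for the pairs $(1,2)$ and $(2,3)$.

By Lemma \ref{realize}, take pairwise disjoint $A,B,C$ with the values $x_i$ and with $M$-measures proportional to the $a_i$. Take also pairwise disjoint $A',B',C'$ with the values $g(x_i)$ and with $M$-measures proportional to the $b_i$. These satisfy all the premises of (B6), and its conclusion is (\ref{means}) for the pair $(1,3)$. By Lemma \ref{mobius}, $g(t)=qt$ for some $q>0$. With step (1), this gives
\[
c(A)=A\land[\,r\geq q\,u(A)\,].
\]

\textit{(5) $q\leq1$.} If $q>1$, then $A=[1<r<q]$ is non-zero by fullness. On it, $r<q<q\,u(A)$. So $c(A)=0$, contrary to (B1).
\end{proof}

\noindent\textbf{Theorem \ref{uniqueness}}: \textit{Let two countably additive triples $(P,M,q)$ and $(P',M',q')$ yield the same $c$ on a complete atomless algebra, the first being full. If the second is full, or if $q<1$, they are equal.}

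\begin{proof}
We know that $u$ represents $\preceq$, and we first show that $u'=P'/M'$ does too. By Lemma \ref{regionlemma}, $u'(A)\leq u'(B)$ implies $A\preceq B$. It remains to exclude the case $u'(A)<u'(B)$ with $A\approx B$. In that case take $C\succ B$, so that $u'(C)>u'(B)$. By Lemma \ref{realize} there are disjoint $A_1,C_1$ with
\[
u'(A_1)=u'(A),\qquad u'(C_1)=u'(C),\qquad u'(A_1\lor C_1)=u'(B).
\]
Then $A_1\prec C_1$ and $A_1\lor C_1\approx B\approx A_1$, contrary to (B3).

Hence $u'=h\circ u$ for a strictly increasing $h:(0,\infty)\to(0,\infty)$. This $h$ satisfies (\ref{means}): realize the $x_i$ and $a_i$ by disjoint propositions with respect to $P$ and $M$, and let the $b_i$ be their $M'$-measures.

For any $A$, the element $D(A)=[r'<q'u'(A)]$ is non-zero, since the first triple is full. So $u'$ takes a value below $q'u'(A)$, as well as the value $u'(A)\geq q'u'(A)$. Its range is an interval, so some $B$ has $u'(B)=q'u'(A)$. By Lemma \ref{cut}, $B\lessdot A$, and thus $u(B)=q\,u(A)$. We have shown that
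\[
h(qt)=q'h(t)\qquad(t>0).
\]
If $q<1$, this forces $q'<1$, and iterating it gives $\inf h=0$ and $\sup h=\infty$. If the second triple is full, these two equalities are immediate. In both cases $h$ is linear, by Lemma \ref{mobius}. As $u(1)=u'(1)=1$, we obtain $u'=u$, and then $q'=q$.

Finally, $u$ determines $M$. If $u(A)\neq1$, the equation
\[
1=M(A)\,u(A)+(1-M(A))\,u(\til A)
\]
has a unique solution $M(A)$, so $M'(A)=M(A)$. If $u(A)=1$, choose a non-zero $C\leq[r>2]$ that is either disjoint from $A$ or below $A$. In the first case, what was just proved applies to $C$ and $A\lor C$. In the second, it applies to $C$ and $A\setminus C$. Additivity gives $M'(A)=M(A)$ again. Therefore $M'=M$ and $P'=uM=P$.
\end{proof}

\noindent\textbf{Theorem \ref{enlargement}}: \textit{An operation is a Levi operation if, and only if, it has an enlargement satisfying (B1)--(B8).}

\begin{proof}
(Only if:) Represent $(\widehat{\Alg},M)$ by a probability space $\Omega$. On the disjoint union of $\Omega\times[0,1]$ and $(0,\infty)$, consider
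\[
M^*=\tfrac12(M\otimes\mathrm{Leb})+\tfrac12e^{-x}dx,\qquad
P^*=\tfrac12(P\otimes\mathrm{Leb})+\tfrac12xe^{-x}dx .
\]
The measure algebra $\Blg$ is complete and atomless. The density is $r$ on the first part and $x$ on the second, so $(P^*,M^*,q)$ is full. By Theorem \ref{representation}, its operation $c^*$ satisfies the postulates.

Put $j(A)=A\times[0,1]$ for $A\in\widehat{\Alg}$. This map preserves $u$, so $c^*(jA)=j(c(A))$. That gives (i). It also gives (ii), because $\Alg$ generates $\widehat{\Alg}$ under differences and joins, and $j$ preserves both.

(If:) By Theorem \ref{representation}, $c^*$ comes from a countably additive triple $(P^*,M^*,q)$. Put
\[
P(A)=P^*(jA)/P^*(j1),\qquad M(A)=M^*(jA)/M^*(j1).
\]
Then $(P,M,q)$ is a Levi triple on $\Alg$, and $j$ identifies $\widehat{\Alg}$ with the metric closure of $j(\Alg)$ in $\Blg$. This closure is closed under differences and finite joins. It is closed under arbitrary joins too, since they are limits of finite ones. By (ii), it contains $c^*(jA)$ for every non-zero $A\in\Alg$.

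Rescaling the measures does not change $V_A$. As $c^*(jA)$ is the largest maximizer in $\Blg$ and belongs to the closure, it is the largest maximizer in the closure. By (i), the given operation is the Levi operation of $(P,M,q)$.
\end{proof}

\noindent\textbf{Remark \ref{ranking}}: \textit{On a finite algebra, total preorders give Levi operations.}

\begin{proof}
Let there be $n$ atoms, and number their levels by integers, better atoms receiving larger numbers. Let $M$ be uniform, and let $P$ be proportional to $K^{\mathrm{level}}$, with $K>n/q$. If $\rho$ is the largest value of $r$ on $A$, then $\rho/K<q\rho/n\leq q\,u(A)\leq\rho$. So exactly the best atoms of $A$ are retained.
\end{proof}

\noindent\textbf{Theorem \ref{conflict}}: \textit{If $M$ is non-atomic and $q<1$, either supplementary postulate forces $\ex{\varphi}=\Theta+\varphi$ for appropriate $\varphi$.}

\begin{proof}
We use propositions of $\Alg$ in place of sentences. Every non-zero $E\in\Alg$ has non-zero parts $E'\in\Alg$ with $u(E')\geq u(E)$ and with $M(E')$ and $P(E')$ as small as we please. Indeed, $u(E)$ is a mean of the values of $u$ on the cells of a fine partition of $E$, and the measures are equivalent.

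Suppose that the expansion by some appropriate $A$ is not plain. Then some non-zero $X\leq A$ in $\Alg$ is disjoint from $c(A)$, that is, $r<q\,u(A)$ on $X$. It follows that $A\setminus X\neq0$ and $u(A\setminus X)>u(A)$.

Choose $Y\leq A\setminus X$ with $u(Y)>u(A)$, so small that $B=X\lor Y$ satisfies $q\,u(B)<u(X)$. This is possible because $q<1$. Next choose $Z\leq X$ with $u(Z)\geq u(X)$, so small that $C=Z\lor Y$ satisfies $u(C)>u(A)$. As $0\neq C\leq B\leq A$, all three inputs are appropriate.

Since $u(Y)>q\,u(A)$, the element $c(A)$ meets $Y$, so $\til B\notin\ex{A}$. Since $u(X)>q\,u(B)$, the element $c(B)$ meets $X$. Thus $\til X$ belongs to $\ex{A}$ and not to $\ex{B}$, and $(\Theta^\oplus7)$ fails.

On $Z$ we have $r<q\,u(A)<q\,u(C)$, so $\til Z\in\ex{C}$. By $(\Theta^\oplus6)$ we would have $C\to\til Z\in\ex{B}$, and this proposition is $\til Z$, because $Z\leq C$. But $u(Z)>q\,u(B)$, so $c(B)$ meets $Z$. Hence $(\Theta^\oplus6)$ fails as well.
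\end{proof}

For the last two proofs, let the algebra be $\wp(W)$ with $W$ finite. Rescaling either measure does not affect the operation, so we may use arbitrary positive weights $p_v,m_v$, with $r_v=p_v/m_v$. For $w\notin T$, rearranging Definition \ref{levi} gives
\begin{equation}\label{line}
w\notin c(T\cup\{w\})\iff\sum_{v\in T}(q\,p_v-r_w\,m_v)>(1-q)\,p_w .
\end{equation}
An element of an input at which $r$ is largest is always retained.

\medskip
\noindent\textbf{Theorem \ref{arity}}: \textit{For every $k$, some operation on a finite algebra is not a Levi operation but agrees with one on any $k$ inputs.}

\begin{proof}
Take $n\geq2$ with $2n>k$. Let $W$ consist of the cells of an $n\times n$ grid and one further element $w$. Call the rows and columns \textit{lines}.

There are positive weights $a$ on the cells such that the sets of total weight $1$ are exactly the lines. To see this, consider the affine space of matrices whose line sums are all $1$. If a set of cells has weight $1$ throughout this space, its indicator has the form $\alpha_i+\beta_j$. An indicator takes at most two values, so $\alpha$ or $\beta$ is constant. The set is then a union of parallel lines, and hence a single line. Any other set has weight $1$ only on a proper, possibly empty, affine subspace. Finitely many such subspaces cannot cover the positive matrices, which form a non-empty open subset of the space.

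Define $c(T\cup\{w\})=T$ when $T$ is a set of cells that is a row or has $a(T)>1$. Put $c(A)=A$ for all other inputs. If $c$ were a Levi operation, the inequality in (\ref{line}) would hold for all $n$ rows and fail for all $n$ columns. This is impossible, since the left sides have the same sum over the rows as over the columns.

For positive weights $b$ on the cells, let $c_b$ discard $w$ from $T\cup\{w\}$ exactly when $b(T)>1$, and discard nothing else. By (\ref{line}), this is a Levi operation for any $q<1$: take $p_v=m_v=b_v$ on the cells, $r_w=q/2$ and $p_w=q/(2(1-q))$.

Given $k$ inputs, there is a line $L$ such that $L\cup\{w\}$ is not among them. The indicators of the other $2n-1$ lines are linearly independent. So there is a matrix $d$ that sums to $1$ on each of the remaining rows and to $0$ on each of the remaining columns. For small $\varepsilon>0$, the operation $c_{a+\varepsilon d}$ agrees with $c$ on every input other than $L\cup\{w\}$.

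Consequently, $c$ satisfies every postulate of arity at most $k$ that all Levi operations on $\wp(W)$ satisfy.
\end{proof}

\noindent\textbf{Theorem \ref{reals}}: \textit{Deciding whether a list of expansions conforms to a Levi operation is $\exists\R$-complete, even for two-element inputs.}

\begin{proof}
For each listed pair $(A,H)$ and each $w\in A$, the requirement is that
\[
p_w\sum_{v\in A}m_v\;\geq\;q\,m_w\sum_{v\in A}p_v
\]
hold if $w\in H$ and fail otherwise. So the problem is in $\exists\R$.

For hardness, take an instance $S$ of Theorem \ref{mnev}, and let $W$ be the disjoint union of $S$ and $\{1,\dots,n\}$. For $s\in S$ and $1\leq i\leq n$, prescribe
\[
c(\{s,i\})=\{s\}\ \text{ if }s_i=+,\qquad c(\{s,i\})=\{s,i\}\ \text{ if }s_i=-.
\]

Suppose that a Levi operation, with any $q$, agrees with this list. By (\ref{line}), the affine function $f_i(x,y)=qy-r_ix-(1-q)p_i$ is positive at $(m_s,p_s)$ exactly when $s_i=+$. Subtracting a small positive constant from each $f_i$ keeps these values positive and makes the others negative. So $S$ is a positive instance.

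Conversely, suppose that affine functions $f_i$ realize each $s\in S$ at a point $(x_s,y_s)$, and fix any $q\in(0,1)$. Every $f_i$ increases along the vector from the point with all signs $-$ to the point with all signs $+$. Choose coordinates in which this vector points vertically upward. After positive rescaling, we may assume $f_i(x,y)=y-\alpha_ix-\beta_i$. For small $\varepsilon>0$, put
\begin{gather*}
m_s=1+\varepsilon x_s,\qquad p_s=1+\tfrac12\varepsilon x_s+\varepsilon^2y_s,\\
\sigma_i=\tfrac12+\varepsilon\alpha_i,\qquad \tau_i=\tfrac12-\varepsilon\alpha_i+\varepsilon^2\beta_i .
\end{gather*}
These numbers are positive, and
\[
p_s-\sigma_im_s-\tau_i=\varepsilon^2f_i(x_s,y_s).
\]
Let $p_i=q\tau_i/(1-q)$ and $m_i=p_i/(q\sigma_i)$, so that $r_i=q\sigma_i$. By (\ref{line}), $i$ is discarded from $\{s,i\}$ exactly when $p_s-\sigma_im_s>\tau_i$, that is, when $s_i=+$. The element $s$ is always retained, because $r_s$ is close to $1$ and $r_i$ is close to $q/2$. So this Levi operation agrees with the list.
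\end{proof}

\end{appendices}

\end{document}
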